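\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\bigskip\centerline{\bf #1}\nopagebreak\medskip}

\title[Diophantine equations with bounded minors]{Solving linear diophantine equations in nonnegative integers when the augmented matrix has bounded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Consider an integer system $Ax=b$ of $m$ independent equations in $n$ unknowns, and suppose that the $m\times m$ minors of $(A\: b)$ are at most $d$ in absolute value. We prove that for every fixed $d$ one can find a nonnegative integer solution, or establish that there is none, in polynomial time. This settles the feasibility version of Shevchenko's conjecture on bounded minors for the augmented matrix. If the nonnegative real solutions form a bounded set, integrality needs to be imposed only on a set of variables whose sum never exceeds $d\log_2 d$. The exponent in the running time is polynomial in $d$, and under the exponential time hypothesis it cannot be $d^{o(1)}$.}

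\head{Introduction}

Throughout, $A\in\Z^{m\times n}$ has rank $m$, $b\in\Z^m$, $N=\{1,\dots,n\}$, and
$$P=\{x\in\R^n \mid Ax=b,\ x\ge0\},\qquad M=P\cap\Z^n .$$
The largest absolute value of an $m\times m$ minor is denoted by $\Delta$ for $A$ and by $d$ for $(A\: b)$. Thus $1\le\Delta\le d$.

Borosh and Treybig [1] conjectured, and Veselov [2] proved, that a nonempty $M$ meets the cube $[0,d]^n$. This leaves $(d+1)^n$ candidates, and one wants to know whether a solution can actually be found when $d$ is small. Shevchenko [3] conjectured that integer programs with bounded minors are solvable in polynomial time. The conjecture is stated for the matrix $A$ and, in a weaker variant, for the augmented matrix $(A\: b)$; see the account in [4].

Polynomial algorithms are known for $\Delta\le2$ [5,\,6]. Those known for larger minors need some further structure, such as no vanishing maximal minors [7], two nonzero entries in each row [8], maximal minors in $\{0,\pm3\}$ [9], or a transposed network matrix with a few extra rows and columns [10]. For recent work see also [11]. As far as I know, no polynomial test for $M\ne\emptyset$ was available for any fixed $d\ge3$. We give one for every $d$.

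Below, $\poly$ stands for a polynomial in the length of the input whose degree does not depend on $d$. The algorithms need not be given $d$ or $\Delta$.

\begin{theorem}
One can find a point of $M$, or establish that $M=\emptyset$, in time $(n+1)^{O(d^4)}\cdot\poly$. If $P$ is bounded, time $(n+1)^{d\log_2\Delta}\cdot\poly$ suffices.
\end{theorem}

Behind the algorithm is a bound for a sum of variables which, like the bound of [2], does not involve $m$ or $n$.

\begin{theorem}
Let $P$ be nonempty and bounded. There is a set $Y\subseteq N$, depending only on $A$, such that

{\rm(a)} $\sum_{k\in Y}x_k\le d\log_2\Delta$ for every $x\in P$;

{\rm(b)} if $x\in P$ and $x_k\in\Z$ for all $k\in Y$, then some point of $M$ agrees with $x$ on $Y$.
\end{theorem}

The number of integrality constraints that an integer program needs was studied in [12]. Here $Y$ may be large, and it is the sum over $Y$ that is small.

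The method also admits upper bounds on the variables. Their values do not enter $d$. In particular, for bounded $P$ one may ask for a solution in zeros and ones.

\begin{theorem}
Let $u\in(\Z_{\ge0}\cup\{\infty\})^n$, where $u_k=\infty$ whenever $x_k$ is unbounded on $P$. One can find $x\in M$ with $x\le u$, or establish that there is none, in time $(n+1)^{f(d)}\cdot\poly$, where $f(d)=(2d)^{O(\log 2d)}$.
\end{theorem}

A power of $d$ in the exponent of Theorem 1 is presumably unavoidable.

\begin{theorem}
Assume the exponential time hypothesis, and let $\alpha<1/3$. No algorithm decides whether $M\neq\emptyset$ in time $(n+1)^{O(d^\alpha)}\cdot\poly$, even for bounded $P$.
\end{theorem}

\begin{corollary}
For fixed $d$ and $\gamma$ the following problems are solvable in polynomial time.

{\rm(a)} Decide whether $A'x\le b'$ has an integer solution, if $(A'\: b')$ is an integer matrix whose minors of all orders are at most $d$ in absolute value.

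{\rm(b)} Given any $c\in\Z^n$ for which $\mu=\min_P c^Tx$ is finite, minimize $c^Tx$ over $M$ or establish that no $x\in M$ has $c^Tx\le\mu+\gamma$.

{\rm(c)} Minimize $c^Tx$ over $M$, if $c\in\Z^n$ and the minors of order $m+1$ of $\left(\begin{smallmatrix}A&b\\ c^T&0\end{smallmatrix}\right)$ are also at most $d$ in absolute value.
\end{corollary}

We do not prove the conjecture for an arbitrary objective, nor the variant in which only the minors of $A$ are bounded.

Two ingredients of the proof come from earlier work. The first is taken from the second half of Veselov's argument [2]. He fixes the variables lying off a face of the cone of the columns, and he controls the minors on that face by extending a linear form to a vertex of a dual polyhedron. Our Lemma 2 is a version of this step. The second is the fact that pulling triangulations are unimodular when all facets have width one [13,\,14], on which Lemma 3 rests. The point of the present paper is that, if pulling fails, it exhibits a facet on which the minors of $A$ are halved, and that only $d$ units of a solution can lie off a facet.

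\paragraph{Notation.} Let $a_1,\dots,a_n$ be the columns of $A$, and let $S\subseteq N$.

$V_S$ and $C_S$ are the linear span and the cone of the columns $a_k$, $k\in S$, and $\Lambda_S=V_S\cap\Z^m$.

$\Delta(S)$ is the largest absolute value of a determinant of $\dim V_S$ of these columns, computed in a basis of $\Lambda_S$. For $\beta\in\Lambda_S$, the number $d(S,\beta)$ is defined in the same way, with $\beta$ allowed as one more column. Both equal $1$ if $V_S=0$. Thus $\Delta(N)=\Delta$ and $d(N,b)=d$.

$S$ is {\it pointed} if $\sum_{k\in S}x_ka_k=0$, $x\ge0$ implies $x=0$. A nonempty $P$ is bounded exactly when $N$ is pointed.

A {\it face} of $S$ is a set $\{k\in S\mid\varphi(a_k)=0\}$, where $\varphi$ is a linear form that is nonnegative on $C_S$. A face of a face of $S$ is a face of $S$.

A {\it normal} of $S$ is a linear form $y$ on $V_S$ such that $y(\Lambda_S)=\Z$ and the kernel of $y$ is spanned by columns from $S$. We put $S_y=\{k\in S\mid y(a_k)=0\}$. The normal is a {\it facet normal} if it is nonnegative on $C_S$. It is {\it wide} if $|y(a_k)|\ge2$ for some $k\in S$.

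Optimal vertices of rational polyhedra and Hermite normal forms can be computed in polynomial time [15]. We use this without further comment.

\head{Three lemmas}

\begin{lemma}
{\rm(a)} If $T\subseteq S$ and $\beta\in\Lambda_T$, then $\Delta(T)\le\Delta(S)$ and $d(T,\beta)\le d(S,\beta)$.

{\rm(b)} If $y$ is a normal of $S$, $k\in S$ and $\beta\in\Lambda_S$, then
$$|y(a_k)|\,\Delta(S_y)\le\Delta(S),\qquad |y(\beta)|\le d(S,\beta).$$
In particular, $|y(a_k)|\le\Delta$, and $\Delta(S_y)\le\Delta(S)/2$ if $y$ is wide.
\end{lemma}

\begin{proof}
Extend a basis of $\Lambda_T$ to a basis of $\Lambda_S$. Take $\dim V_T$ vectors $v_i\in\Lambda_T$ and $\dim V_S-\dim V_T$ vectors $w_j\in\Lambda_S$. Their matrix is block triangular. Its determinant is the determinant of the $v_i$ in $\Lambda_T$ times the determinant of the images of the $w_j$ in $\Lambda_S/\Lambda_T$.

For (a), let the $w_j$ be columns from $S$ with independent images. The second factor is then a nonzero integer. For (b), let $T=S_y$, let the $v_i$ be columns realizing $\Delta(T)$, and let $w_1$ be $a_k$ or $\beta$. The second factor is then $\pm y(w_1)$.
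\end{proof}

\begin{lemma}
Let $F$ be a face of $S$ and $y$ a normal of $F$. One can find in polynomial time normals $y^+,y^-$ of $S$ and positive integers $\rho^+,\rho^-$ such that
$$y^{\pm}=\rho^{\pm}y\ \text{ on } V_F,\qquad y^-(a_k)\le0\le y^+(a_k)\ \text{ for } k\in S\setminus F .$$
\end{lemma}

\begin{proof}
Consider the polyhedron of all linear forms on $V_S$ that extend $y$ and are nonnegative on the columns from $S\setminus F$. It is nonempty, since we may add to any extension of $y$ a large multiple of the form $\varphi$ that defines $F$. It contains no line, since the columns from $S$ span $V_S$.

Let $y^*$ be a vertex, and put $T=\{k\in S\setminus F\mid y^*(a_k)=0\}$. Then $V_F+V_T=V_S$. Hence the columns from $F_y\cup T$ span a subspace of codimension at most one in $V_S$, which must be the kernel of $y^*$. So $y^+=\rho^+y^*$ is a normal of $S$ for some $\rho^+>0$. If $\lambda\in\Lambda_F$ satisfies $y(\lambda)=1$, then $\rho^+=y^+(\lambda)$, which is an integer. To obtain $y^-$, apply the same construction to $-y$ and change the sign.
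\end{proof}

If $y$ is a facet normal of $F$, then $y^+$ is a facet normal of $S$, and it is wide if $y$ is wide. In this case every real $x\ge0$ with $\sum_{k\in S}x_ka_k=\beta\in\Lambda_S$ satisfies
\begin{equation}\label{layer}
\sum_{k\in F\setminus F_y}x_k\ \le\ \sum_{k\in F}y(a_k)x_k\ \le\ \sum_{k\in S}y^+(a_k)x_k\ =\ y^+(\beta)\ \le\ d(S,\beta).
\end{equation}

\begin{lemma}
Let $S$ be pointed and $\beta\in C_S\cap\Z^m$. One can find in polynomial time either nonnegative integers $x_k$ with $\sum_{k\in S}x_ka_k=\beta$, or a wide facet normal of $S$.
\end{lemma}

\begin{proof}
We maintain a face $F$ of $S$ and nonnegative integers $x_k$, $k\in S\setminus F$, such that
$$\beta'=\beta-\sum_{k\in S\setminus F}x_ka_k\in C_F .$$
At the start $F=S$. If $F=\emptyset$, then $\beta'=0$ and we have a solution.

Otherwise choose $i\in F$, and let $t$ be the largest number with $\beta'-ta_i\in C_F$. It is nonnegative, and it is finite because $F$ is pointed. By duality, $t$ is the minimum of $\psi(\beta')$ over the forms $\psi$ on $V_F$ that are nonnegative on $C_F$ and satisfy $\psi(a_i)=1$. An optimal vertex is a positive multiple of a facet normal $y$ of $F$. Thus $y(a_i)\ge1$ and $t=y(\beta')/y(a_i)$.

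If $y(a_i)\ge2$, we return $y^+$ from Lemma 2. If $y(a_i)=1$, then $t$ is an integer, and $\beta'-ta_i$ lies in $C_F\cap\ker y=C_{F_y}$. We put $x_i=t$, give the other variables of $F\setminus F_y$ the value $0$, and replace $F$ by $F_y$.

There are at most $m$ steps. The values assigned always extend to a nonnegative real solution of the given system. Those solutions form a polytope whose vertices have coordinates at most $d(S,\beta)$, so all numbers have polynomial length.
\end{proof}

\head{The proof of Theorems 1 and 2}

1. We begin with a nonempty bounded $P$. Then every subset of $N$ is pointed.

To prove Theorem 2, start with $F=N$ and, as long as $F$ has a wide facet normal $y$, replace $F$ by $F_y$. By Lemma 1 there are at most $\log_2\Delta$ steps. Let $Y$ be the complement of the last face $F$. By (\ref{layer}) with $S=N$ and $\beta=b$, the variables removed in one step have sum at most $d$ everywhere on $P$. This gives (a). If $x\in P$ is integer on $Y$, then $b-\sum_{k\in Y}x_ka_k$ is an integer point of $C_F$. Since $F$ has no wide facet normal, Lemma 3 represents this point as a nonnegative integer combination of the columns from $F$. This gives (b).

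The algorithm does not compute $Y$. It uses only the wide facets that Lemma 3 produces. A {\it node} consists of a face $S$ of $N$ and nonnegative integer values $x_k$, $k\notin S$. The root has $S=N$. At a node we put $\beta=b-\sum_{k\notin S}x_ka_k$ and proceed as follows.

(i) If $\beta\notin C_S$, discard the node.

(ii) Otherwise apply Lemma 3. If it returns a solution, we have a point of $M$ and stop.

(iii) If it returns a wide facet normal $y$ of $S$, create a child with face $S_y$ for every choice of nonnegative integers $x_k$, $k\in S\setminus S_y$, with sum at most $y(\beta)$.

Any $x\in P$ that agrees with the values fixed at a node satisfies
$$\sum_{k\in S\setminus S_y}x_k\le\sum_{k\in S}y(a_k)x_k=y(\beta).$$
So a point of $M$ that agrees with a node in case (iii) agrees with one of its children. Also, a node that agrees with a point of $M$ is never discarded. Hence the search finds a solution whenever there is one.

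In case (iii) the fixed values do extend to a point of $P$, because $\beta\in C_S$. Applying (\ref{layer}) to this point and to the face $S$ of $N$, we get $y(\beta)\le d$. Thus a node has at most $(n+1)^d$ children. By Lemma 1 the number $\Delta(S)$ is at least halved from a node to its child, so the depth of the tree is at most $\log_2\Delta$. There are at most $2(n+1)^{d\log_2\Delta}$ nodes, and each takes polynomial time. Theorem 1 is proved for bounded $P$.

\medskip
2. Now let $P$ be nonempty and unbounded. Let $N_0$ be the union of the supports of the nonnegative solutions of $Ax=0$, and put $N_1=N\setminus N_0$. The variables that are unbounded on $P$ are exactly those of $N_0$. Linear programming gives $N_0$ and an integer vector $g\ge0$ with $Ag=0$ and support $N_0$.

Let $\Gamma$ be the lattice generated by the columns from $N_0$. Since a large multiple of $g$ can be added to any solution, we have two facts about a vector $(x_k)_{k\in N_1}\ge0$.

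(A) If it is integer, it extends to a point of $M$ exactly when $b-\sum_{N_1}x_ka_k\in\Gamma$. An extension can then be found in polynomial time.

(B) If $\sum_{N_1}x_ka_k\in V_{N_0}$, then the vector is zero.

We shall replace the condition in (A) by a short list of systems of equations.

Choose $B\subseteq N_0$ whose columns form a basis of $V_{N_0}$. For $J\subseteq B$ let $\Gamma_J$ be the lattice generated by the columns from $J$. We have $\Gamma_B\subseteq\Gamma\subseteq\Lambda_B$, and $[\Lambda_B:\Gamma_B]\le\Delta$ by Lemma 1. Adjoin to $\Gamma_B$ columns $a_{e_1},\dots,a_{e_p}$ from $N_0$, one at a time and each enlarging the lattice, until $\Gamma$ is reached. Let $s_1,\dots,s_p$ be the successive indices. Then $\prod s_l\le\Delta$, and hence $\sum(s_l-1)\le\Delta-1$. The vectors $\sum z_la_{e_l}$ with integers $0\le z_l<s_l$ represent all classes of $\Gamma/\Gamma_B$. So the condition in (A) says that, for one of at most $\Delta$ vectors $b'=b-\sum z_la_{e_l}$, there are integers $x_k$, $k\in B$, of arbitrary sign with
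\begin{equation}\label{free}
\sum_{k\in N_1}x_ka_k+\sum_{k\in B}x_ka_k=b'.
\end{equation}
By linearity of the determinant, $d(N,b')\le d+\Delta(\Delta-1)\le d^2$.

The real solutions of (\ref{free}) that are nonnegative on $N_1$ form a bounded polyhedron, by (B) and the independence of the columns from $B$. The support of each vertex is a set of independent columns. By Cramer's rule, all coordinates on this polyhedron are at most $d^2$ in absolute value.

Next we find $J\subseteq B$ with $\Gamma_J=\Lambda_J$ and $|B\setminus J|\le\log_2\Delta$. Start with $J=B$. If there is $\lambda\in\Lambda_J\setminus\Gamma_J$, expand it in the columns from $J$, and remove from $J$ an index whose coefficient is not an integer. For the new set $J'$, the group $\Lambda_{J'}/\Gamma_{J'}$ embeds in $\Lambda_J/\Gamma_J$, and its image does not contain the class of $\lambda$. So each removal at least halves the order of this group.

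We now try all integer values of $x_k$, $k\in B\setminus J$, within their ranges on the above polyhedron. Each choice gives a vector $b''=b'-\sum_{B\setminus J}x_ka_k$ with
$$d(N,b'')\le d':=d^2(1+\Delta\log_2\Delta).$$
Since $\Gamma_J=\Lambda_J$, there is a surjective homomorphism $\pi:\Z^m\to\Z^{m-|J|}$ with kernel $\Gamma_J$. The condition in (A) therefore holds exactly when
\begin{equation}\label{reduced}
\sum_{k\in N_1}x_k\,\pi(a_k)=\pi(b'')
\end{equation}
for one of the vectors $b''$. There are at most $\Delta(2d^2+1)^{\log_2\Delta}$ of them.

Up to sign, the nonzero maximal minors of $(\pi A\;\;\pi b'')$ are maximal minors of $(A\: b'')$ that contain the columns from $J$. Discard (\ref{reduced}) if it has no nonnegative real solution. Otherwise write it in a basis of the lattice of integer points in the span of its columns. By Lemma 1(a), applied to $\pi A$, we obtain a system of full row rank whose two parameters are at most $\Delta$ and $d'$. By (B), its nonnegative real solutions form a bounded set. Part 1 solves it in time $(n+1)^{d'\log_2\Delta}\cdot\poly$, and $d'\log_2\Delta=O(d^4)$. This proves Theorem 1.

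\head{The proof of Theorem 3}

With upper bounds, the normal that stops a variable at a fractional value may take both signs, and (\ref{layer}) does not apply to it. However, if the variables are fixed along a chain of faces, its negative part is small.

\begin{lemma}
Let $S$ be pointed, $\beta\in\Lambda_S$ and $D=d(S,\beta)$. Let each $u_k$, $k\in S$, be a positive integer or $\infty$, and suppose that
$$Q=\Bigl\{x\in\R^S\ \Big|\ \sum_{k\in S}x_ka_k=\beta,\ 0\le x\le u\Bigr\}$$
is nonempty. One can find in polynomial time either an integer point of $Q$, or a wide normal $w$ of $S$ such that
$$\sum_{k\in S\setminus S_w}x_k\le7\Delta^2D\qquad\text{for all }x\in Q.$$
\end{lemma}

\begin{proof}
Construct a chain $S=F_0\supset F_1\supset\dots\supset F_r=\emptyset$ in which $F_j$ is the zero set of a facet normal of $F_{j-1}$. Such a normal can be found as in the proof of Lemma 3. Put $L_j=F_{j-1}\setminus F_j$. By (\ref{layer}),
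\begin{equation}\label{thin}
\sum_{k\in L_j}x_k\le D\qquad\text{for all }x\in Q .
\end{equation}

Go through the variables of $L_1$, then those of $L_2$, and so on. Give each variable the largest value it takes at a point of $Q$ that agrees with the earlier choices. If all these values are integers, we have an integer point of $Q$.

Otherwise let $x_i$, $i\in L_j$, be the first variable whose largest value is not an integer, and let $x^*\in Q$ be a point where this value is attained. Let $T$ consist of $i$ and all later indices. Then $F_j\cup\{i\}\subseteq T\subseteq F_{j-1}$, so $V_T=V_{F_{j-1}}$.

As $x_i^*$ is not an integer, $x^*_i<u_i$. By maximality, $-a_i$ does not lie in the cone generated by
$$\{a_k\mid k\in T\setminus\{i\},\ x_k^*<u_k\}\ \cup\ \{-a_k\mid k\in T\setminus\{i\},\ x_k^*>0\}.$$
By Farkas' lemma there is a form on $V_T$ that is nonnegative on this cone and equals $1$ at $a_i$. The polyhedron of all such forms contains no line, because $u_k>0$ and so every $k\in T\setminus\{i\}$ contributes a generator. A vertex of it is a positive multiple of a normal $y$ of $F_{j-1}$. We have $y(a_i)>0$ and, for $k\in T\setminus\{i\}$,
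\begin{equation}\label{slack}
y(a_k)>0\ \Rightarrow\ x_k^*=0,\qquad\quad y(a_k)<0\ \Rightarrow\ x^*_k=u_k .
\end{equation}
The vector $\sum_{k\in T}x_k^*a_k$ is integer, since the earlier variables have integer values. Apply $y$ to it. By (\ref{slack}), $y(a_i)x_i^*$ is an integer. Hence $y(a_i)\ge2$.

Let $y^+$ and $y^-$ be the normals of $S$ given by Lemma 2 for the face $F_{j-1}$. We take $w=y^+$, which is wide. The other normal is needed for the estimate. Put $R=\{k\in F_j\mid y(a_k)<0\}$. Using in turn Lemma 1, the sign of $y^-$ off $F_{j-1}$, and (\ref{thin}) together with (\ref{slack}), we get
$$-D\ \le\ \frac{y^-(\beta)}{\rho^-}\ \le\ \sum_{k\in L_j}y(a_k)x_k^*+\sum_{k\in F_j}y(a_k)x_k^*\ \le\ \Delta D-\sum_{k\in R}u_k .$$
Thus $\sum_{k\in R}u_k\le2\Delta D$.

Now let $x$ be any point of $Q$. The value $w(a_k)$ can be negative only for $k\in R\cup L_j$. Therefore
$$\sum_{w(a_k)<0}x_k\le2\Delta D+D\le3\Delta D,$$
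and then
$$\sum_{w(a_k)>0}x_k\ \le\ w(\beta)+\sum_{w(a_k)<0}|w(a_k)|\,x_k\ \le\ D+3\Delta^2D .$$
The two sums together are at most $7\Delta^2D$.
\end{proof}

The reduction to the systems (\ref{reduced}) does not change the variables of $N_1$, and only these may have finite upper bounds. So, at the price of replacing $d$ by $d'$, we may assume that $P$ is bounded. We also delete the variables with $u_k=0$; by Lemma 1(a) the parameters do not grow.

Run the search of part 1 with Lemma 4 in place of Lemma 3. The set $S$ at a node need no longer be a face of $N$. A node is discarded if its polytope $Q$ is empty. If Lemma 4 returns $w$, we compute the maximum $\sigma$ of $\sum_{S\setminus S_w}x_k$ on $Q$. We create a child with set $S_w$ for every choice of integers $0\le x_k\le u_k$, $k\in S\setminus S_w$, with sum at most $\sigma$. As before, no solution is lost, and the depth is at most $\log_2\Delta$.

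If a node has $d(S,\beta)=D$, then it has at most $(n+1)^{7\Delta^2D}$ children. The right-hand side $\beta'$ of a child that is not discarded satisfies
$$d(S_w,\beta')\le d(S,\beta')\le D+\Delta\sigma\le8\Delta^3D .$$
Hence each level of the tree has at most $(n+1)^e$ nodes, where
$$e=\sum_{l=0}^{\lfloor\log_2\Delta\rfloor-1}7\Delta^2d'(8\Delta^3)^l\ \le\ d'(8\Delta^3)^{\log_2\Delta}=(2d)^{O(\log2d)} .$$
This proves Theorem 3.

\head{The proof of Theorem 4}

We use the standard reduction from the clique problem to the partially ordered knapsack problem [16] and estimate its minors. Let $(V,E)$ be a graph with $\nu$ vertices and at least one edge, and let $2\le k\le\nu$. Consider the system
\begin{gather*}
x_v+\bar x_v=1\quad(v\in V),\qquad z_e+s_{e,v}-x_v=0\quad(v\in e\in E),\\
\sum_{v\in V}x_v=k,\qquad\sum_{e\in E}z_e=\binom k2 .
\end{gather*}
Its rows are independent, it has $O(\nu^2)$ variables, and its nonnegative real solutions lie in the unit cube. A nonnegative integer solution selects $k$ vertices and $\binom k2$ edges between them. So there is one exactly when the graph has a clique of size $k$.

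Without its last two rows the augmented matrix is totally unimodular. Indeed, the columns of $\bar x$ and $s$ are unit vectors. After deleting them and changing the sign of the right-hand side, every row has one entry $1$, one entry $-1$ and zeros elsewhere. Expanding a maximal minor along the last two rows, we obtain
$$d\le(\nu+k)\Bigl(|E|+\binom k2\Bigr)\le2\nu^3 .$$
An algorithm as in Theorem 4 would thus solve the clique problem in time $2^{O(\nu^{3\alpha}\log\nu)}\cdot\nu^{O(1)}=2^{o(\nu)}$. The exponential time hypothesis excludes this [17].

\head{The proof of the Corollary}

(a) Apply Theorem 1 to $A'x^+-A'x^-+s=b'$. Each nonzero maximal minor of its augmented matrix is, up to sign, either $1$ or a minor of $(A'\: b')$.

(b) Take a basis $B$ that is optimal for the linear program and its dual, with basis matrix $A_B$ and reduced costs $\bar c\ge0$. Then $c^Tx=\mu+\bar c^{\,T}x$ on $P$, and each nonzero $\bar c_k$ is at least $1/|\det A_B|$. So if $x\in M$ and $c^Tx\le\mu+\gamma$, the variables with $\bar c_k>0$ have sum at most $\gamma|\det A_B|\le\gamma\Delta$. Try all nonnegative integer values of these variables with $\bar c^{\,T}x\le\gamma$; they determine $c^Tx$. The remaining system contains the columns of $B$, so it has rank $m$. Its augmented minors are at most $d+\gamma\Delta^2$. Apply Theorem 1 to each such system and keep the best solution.

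(c) By Theorem 1 we may assume that $M\ne\emptyset$. If $c^Tx$ is unbounded below on $P$, it is unbounded below on $M$. Otherwise $\mu$ is, up to sign, a minor of order $m+1$ of the bordered matrix divided by $\det A_B$. Hence $\mu\ge-d$, and the system
$$Ax=b,\qquad x_0-c^Tx=d$$
has a nonnegative integer solution. The maximal minors of its augmented matrix are at most $d+d\Delta$. By Veselov's theorem [2] it has such a solution with $x_0\le d+d\Delta$. For this solution $c^Tx\le d\Delta\le\mu+d+d^2$. It remains to apply (b) with $\gamma=d+d^2$.

\head{References}

1. Borosh I., Treybig L.B. Bounds on positive integral solutions of linear diophantine equations. // Proc. Amer. Math. Soc., 1976, v.55, pp.299--304.

2. Veselov S.I. Bounds for solution of linear diophantine equations. // arXiv:0806.4966, 2008.

3. Shevchenko V.N. Qualitative Topics in Integer Linear Programming. Translations of Mathematical Monographs, v.156. AMS, Providence, 1997.

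4. Gribanov D.V., Malyshev D.S. The computational complexity of three graph problems for instances with bounded minors of constraint matrices. // Discrete Appl. Math., 2017, v.227, pp.13--20.

5. Veselov S.I., Chirkov A.J. Integer program with bimodular matrix. // Discrete Optim., 2009, v.6, pp.220--222.

6. Artmann S., Weismantel R., Zenklusen R. A strongly polynomial algorithm for bimodular integer linear programming. // Proc. STOC, 2017, pp.1206--1219.

7. Artmann S., Eisenbrand F., Glanzer C., Oertel T., Vempala S., Weismantel R. A note on non-degenerate integer programs with small sub-determinants. // Oper. Res. Lett., 2016, v.44, pp.635--639.

8. Fiorini S., Joret G., Weltge S., Yuditsky Y. Integer programs with bounded subdeterminants and two nonzeros per row. // Proc. FOCS, 2021.

9. N\"agele M., Santiago R., Zenklusen R. Congruency-constrained TU problems beyond the bimodular case. // Proc. SODA, 2022.

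10. Aprile M., Fiorini S., Joret G., Kober S., Seweryn M.T., Weltge S., Yuditsky Y. Integer programs with nearly totally unimodular matrices: the cographic case. // Proc. SODA, 2025.

11. Fiorini S., Gollin J.P., Huynh T., Keil S., Kwon O., Oum S., Sharma R., Weltge S. Combinatorial optimization with bounded subdeterminants. // arXiv:2611.13065, 2026.

12. Paat J., Schl\"oter M., Weismantel R. The integrality number of an integer program. // Math. Program., 2022, v.192, pp.271--291.

13. Ohsugi H., Hibi T. Convex polytopes all of whose reverse lexicographic initial ideals are squarefree. // Proc. Amer. Math. Soc., 2001, v.129, pp.2541--2546.

14. Sullivant S. Compressed polytopes and statistical disclosure limitation. // Tohoku Math. J., 2006, v.58, pp.433--445.

15. Schrijver A. Theory of Linear and Integer Programming. Wiley, Chichester, 1986.

16. Johnson D.S., Niemi K.A. On knapsacks, partitions, and a new dynamic programming technique for trees. // Math. Oper. Res., 1983, v.8, pp.1--14.

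17. Impagliazzo R., Paturi R., Zane F. Which problems have strongly exponential complexity? // J. Comput. System Sci., 2001, v.63, pp.512--530.

\end{document}
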